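# An Entropy Law for Pruning Sets of Functions to Testable Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set of functions is testable with $k$ cases if each member is distinguished from all the others by $k$ of its input/output pairs. Cherniavsky and Smith conjectured a tradeoff between the complexity of a testing agent and the size of the set that it can test. We measure complexity by the number of test cases and find the worst case tradeoff. For every $\varepsilon>0$, all sufficiently large $n$, and $\sqrt n\le k\le n$, every set of $2^n$ functions has a subset that is testable with $k$ cases and has at least $\big(\sum_{i\le k}\binom ni\big)^{1-\varepsilon}$ members. The exponent is best possible, and no assumption is made on the domain or range. In particular, $n/2$ cases suffice to retain $2^{n-o(n)}$ functions, and the constant $1/2$ is optimal. For $2\le k<\sqrt n$ we determine the exponent up to a constant factor. As an application, we find the optimal worst case rate at which identifying labels can replace test cases in an effective list of recursive functions that differ at positive arguments.**

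***Index Terms*—Adequate test sets, exchangeability, program testing, Ramsey theory, teaching dimension.**

## I. Introduction

A finite test establishes the correctness of a program only relative to a set of alternatives [3], [4]. Removing alternatives makes testing easier. Cherniavsky and Smith [4] gave effective methods for pruning testable sets, and they closed with the conjecture that pruning trades the size of the set against the complexity of the testing agent. They did not fix a measure of either quantity. Here we count functions and test cases. The question then becomes: given an arbitrary set of $2^n$ functions and a budget of $k$ test cases for each function, how many of the functions can be kept?

The size of adequate test sets is now studied under the name *teaching dimension* [9], [15]. Without pruning, a function may need $2^n-1$ cases. Kushilevitz, Linial, Rabinovich, and Saks [12] showed that the average function needs $O(2^{n/2})$, and that this is tight. At the other extreme, a theorem of Balogh and Bollobás [2], as improved by Anstee and Lu [1], gives $\Omega(\sqrt n)$ functions that are testable with two cases. A halving argument orders any set of $2^n$ functions so that $n$ cases separate each member from its *predecessors* (see [7]). Such tests are adequate in the inference based sense of Weyuker [16], but they need not exclude later members. Finally, when the given set consists of all $0/1$ valued functions on $n$ arguments, the question is a well known one about witness codes and irredundant families of subcubes [5], [8].

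Our main result is that this last example is asymptotically the worst one, for every budget $k\ge\sqrt n$. Let $h$ be the binary entropy function and let $0<c\le 1/2$. With $cn$ test cases one can always keep $2^{(h(c)-o(1))n}$ functions, and in general one can keep no more than $2^{h(c)n}$. At $c=1/2$ the pruning costs only $o(n)$ bits, and each test case then does the work of two bits, even if its outcome is a single bit. By comparison, identifying an unknown member of the pruned set by asking for such outcomes takes $n-o(n)$ questions in the worst case.

The difficulty is that an arbitrary set need not contain any large cube. We compare arguments by how often the functions take different values on them. If many arguments are far apart, Ramsey's theorem yields some that behave almost exchangeably, and these carry a full layer of a cube. If not, most functions lie in a small subset described by two test cases. Either structure lets us divide the set at the rate that the entropy law requires. A separate argument handles budgets that are small relative to $n$.

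Throughout, a test is required to distinguish the retained functions from one another. Section VII gives a version in which no function is discarded.

## II. Notation

The natural numbers are denoted by $N$, and $\varphi_0,\varphi_1,\ldots$ is an acceptable programming system. A *set of functions* consists of total functions with a common domain. Finite functions are identified with their graphs, so $\sigma\subseteq f$ says that $f$ extends $\sigma$. A *test case* is one ordered pair. We write $|z|$ for the number of ones in a binary string $z$.

Logarithms are to the base 2. Put
$$h(p)=-p\log p-(1-p)\log(1-p),\qquad B(n,k)=\sum_{0\le i\le k}\binom ni .$$
We use the standard estimates
$$\frac{2^{b\,h(j/b)}}{b+1}\le\binom bj\le 2^{b\,h(j/b)},\qquad B(n,k)\le 2^{n\,h(\min(k/n,\,1/2))},\qquad B(n,k)\le (en/k)^k,$$
valid for $0\le j\le b$ and $1\le k\le n$. By concavity, $h(\theta c)\ge\theta h(c)$ for $0\le\theta\le1$.

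When we look for small test sets in a finite set $S$, we may assume that $S$ is a set of binary strings of equal length. To see this, choose finitely many arguments that separate the members of $S$. For each chosen argument $x$ and each value $v$ taken there, create a position that holds 1 exactly when $f(x)=v$. If some positions separate $f$ from another function, then so do the corresponding arguments, and there are no more arguments than positions. We make this assumption in Sections IV–VI.

For $A\subseteq S$, the *frequency* of $A$ is $\mu(A)=|A|/|S|$. Probabilities refer to a uniformly chosen member of $S$ unless stated otherwise. The set of members extending $\sigma$ is $[\sigma]$.

## III. Notions of Test Size and Pruning

A *test* for $f$ in $S$ is a finite $\sigma\subseteq f$ that no other member of $S$ extends. The set $S$ is *$k$-testable* if every member has a test in $S$ with at most $k$ cases. A set with one member is $0$-testable.

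In [4], a testing agent is a map $T$ from programs to finite functions. It is *adequate* for $S$ if $T(i)$ is a test for $\varphi_i$ in $S$ whenever $\varphi_i\in S$. It is *semicanonical* if it is partial recursive and signals when its output is complete. A finite set of recursive functions is $k$-testable exactly when it has an adequate semicanonical agent that outputs at most $k$ cases. The agent runs its program on a separating set of arguments and looks up the test.

We begin with the example that limits every pruning method. Its analysis is due to Aharoni and Holzman (see [8, Proposition 2]).

*Theorem 1:* A $k$-testable subset of $\{0,1\}^n$ has at most $B(n,k)$ members.

*Proof:* The condition that a string passes a given test with at most $k$ cases is expressed by a multilinear polynomial of degree at most $k$. The polynomial for $f$ is 1 at $f$ and 0 at the other members of the subset. These polynomials are therefore linearly independent, in a space of dimension $B(n,k)$. □

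The strings with exactly $w$ ones form a $w$-testable set, since each is tested by its ones [5]. We will need a translate of this set that has many members in a prescribed layer. The proof uses Knuth's device of complementing a prefix [11].

*Lemma 2:* Let $0\le w\le j\le b-w$ be integers. Among the strings of length $b$ with $j$ ones there is a $w$-testable set with at least $\binom bw/(b+1)$ members.

*Proof:* Let $y_a=1^a0^{b-a}$. If $|z|=w$, then $|z\oplus y_a|$ moves from $w$ to $b-w$ in steps of size one as $a$ goes from $0$ to $b$. So it equals $j$ for some $a$. One value of $a$ serves at least $\binom bw/(b+1)$ strings $z$. For these strings, test $z\oplus y_a$ at the positions where $z$ is 1. If $z'\oplus y_a$ passes the test, then $z'$ has ones at all of those positions, and so $z'=z$. □

The main theorem says that no set of functions is substantially worse than $\{0,1\}^n$.

*Theorem 3:* For every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. If $n\ge n_0$ and $\sqrt n\le k\le n$ are integers, then every set of $2^n$ functions has a $k$-testable subset with at least $B(n,k)^{1-\varepsilon}$ members. For fixed $\varepsilon$, the subset and its tests can be found in polynomial time from a table of values that separates the functions.

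The proof is completed in Section VI.

## IV. Splitting a Set of Functions

Our pruning proceeds in stages. A *split* of $S$ is a collection of nonempty subsets $S_1,\ldots,S_a$, called its *parts*, together with finite functions $\sigma_1,\ldots,\sigma_a$ such that
$$S_j\subseteq[\sigma_j]\quad\text{and}\quad S_i\cap[\sigma_j]=\emptyset\quad\text{for }i\ne j.$$
The parts are disjoint, but they need not cover $S$. The split has *cost* $r$ if every $\sigma_j$ has at most $r$ cases. It has *depth* $d$ if every part has frequency at least $2^{-d}$. Thus cost and depth are both upper bounds.

*Lemma 4:* Suppose that $S$ has a split of cost $r$ with $a$ parts, and that every part has a $k$-testable subset with at least $m$ members. Then $S$ has a $(k+r)$-testable subset with at least $am$ members.

*Proof:* Take the union of the subsets. For a member of $S_j$, add $\sigma_j$ to its test. □

One source of splits is a supply of finite functions that are rarely extended. They may overlap and their frequencies may vary widely. We first select a common scale, and then remove overlaps by random sampling, as is done for the unique coverage problem [6].

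*Lemma 5:* Let $D\ge2$ be an integer. Let $\mathcal A$ be a family of finite functions, each with at most $r$ cases. Suppose that $\mu([\sigma])\le2^{-D}$ for all $\sigma\in\mathcal A$, and that at least half the members of $S$ extend some $\sigma\in\mathcal A$. Then, for some integer $t\ge D$, the set $S$ has a split of cost $r$ and depth $t+2$ with at least $2^t/(32t^2)$ parts.

*Proof:* Choose $\sigma_1,\sigma_2,\ldots$ from $\mathcal A$ greedily, so that each set
$$P_j=[\sigma_j]\setminus\bigcup_{i<j}[\sigma_i]$$
is as large as possible. Stop when no nonempty $P_j$ is available. The frequencies of the $P_j$ are nonincreasing and sum to at least $1/2$. For $t\ge D$ let
$$I_t=\{j\mid 2^{-t-1}<\mu(P_j)\le2^{-t}\}.$$
Since $\sum_{t\ge2}1/(2t^2)<1/2$, there is a $t$ for which $P=\bigcup_{j\in I_t}P_j$ has frequency at least $1/(2t^2)$. Then $a=|I_t|$ is at least $2^t/(2t^2)$.

All of $P$ was still uncovered when the first index of $I_t$ was chosen. By the greedy rule, $\mu([\sigma_i]\cap P)\le2^{-t}$ for every $i\in I_t$. For distinct $i,j\in I_t$ define
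$$e_{ij}=\mu([\sigma_i]\cap P_j)/\mu(P_j).$$
It follows that $\sum_{j\ne i}e_{ij}\le2$ for each $i$.

Form $J\subseteq I_t$ by including each index independently with probability $1/8$. The expectation of
$$|J|-2\sum_{i,j\in J,\ i\ne j}e_{ij}\tag{1}$$
is at least $a/8-4a/64=a/16$. Fix a $J$ for which (1) is at least $a/16$. Call $j\in J$ *good* if $\sum_{i\in J\setminus\{j\}}e_{ij}\le1/2$. The subtracted term in (1) is at least the number of indexes in $J$ that are not good. So at least $a/16$ are good.

For each good $j$, let $S_j$ consist of the members of $P_j$ that extend no $\sigma_i$ with $i\in J\setminus\{j\}$. Then $\mu(S_j)\ge\mu(P_j)/2>2^{-t-2}$. These sets form the required split. □

## V. Test Sets of Linear Size

*Theorem 6:* Let $0<c\le1/2$ and $0<\varepsilon<h(c)$. There is an $n_1$ such that, for every integer $n\ge0$, every finite set of at least $2^n$ functions has a $cn$-testable subset with at least $2^{(h(c)-\varepsilon)(n-n_1)}$ members.

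The proof needs a second source of splits, for use when Lemma 5 does not apply. Say that positions $x$ and $y$ are *$\delta$-far* if $\Pr[f(x)\ne f(y)]>\delta$. The next lemma turns many far positions into a full layer of a cube. The first half of its proof is a finite form of the theorem of de Finetti and Ryll-Nardzewski [14].

*Lemma 7:* For every $\delta\in(0,1)$ and integer $b\ge2$ there is an $M$ with the following property. If $S$ has $M$ pairwise $\delta$-far positions, then there are $b$ of them and an integer $j$ such that

1) $\min(j,b-j)\ge\delta b/8$, and
2) every string with $j$ ones occurs on these $b$ positions with frequency at least $\delta\big/\big(8b\binom bj\big)$.

*Proof:* Put $\eta=\delta/(16b2^b)$, and choose an integer $\ell$ with $1/\ell+2b/\sqrt\ell\le\eta$. Let $Z_1,\ldots,Z_M$ be the bits of a random member of $S$ at the given positions. Color each pair $i<i'$ by $\lfloor\ell\,\mathbb E Z_iZ_{i'}\rfloor$. Color each increasing $b$-tuple by the list of the numbers
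$$\lfloor\ell\Pr[(Z_{i_1},\ldots,Z_{i_b})=z]\rfloor,\qquad z\in\{0,1\}^b.$$
The number of colors depends only on $b$ and $\delta$. By Ramsey's theorem [13], if $M$ is large enough, there are $b\ell$ indexes on which both colorings are constant.

Divide these indexes into $b$ consecutive blocks of length $\ell$. Let $A_u$ be the average of the variables in block $u$. Let $Z$ be the $b$-tuple consisting of the first variable of each block. For $z\in\{0,1\}^b$, the quantity
$$\mathbb E\prod_{u:\,z_u=1}A_u\prod_{u:\,z_u=0}(1-A_u)\tag{2}$$
is the probability of $z$, averaged over all tuples with one variable from each block. Hence it is within $1/\ell$ of $\Pr[Z=z]$.

Let $\beta$ be the least value of $\mathbb EZ_iZ_{i'}$ over pairs of distinct selected indexes. All such values lie in $[\beta,\beta+1/\ell]$. So $\mathbb EA_u^2\le\beta+2/\ell$ for all $u$, and $\mathbb EA_uA_1\ge\beta$ for $u\ne1$. Therefore
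$$\mathbb E(A_u-A_1)^2\le4/\ell,\qquad \mathbb E|A_u-A_1|\le2/\sqrt\ell .$$
All factors in (2) lie in $[0,1]$, so replacing every $A_u$ by $A_1$ changes (2) by at most $2b/\sqrt\ell$. The resulting expression depends only on $|z|$. We conclude that
$$\big|\Pr[Z=z]-\Pr[Z=z']\big|\le2\eta\quad\text{whenever }|z|=|z'|.\tag{3}$$

It remains to choose the layer. Let $K=|Z|$. The number of pairs of unequal bits in $Z$ is $K(b-K)$. Since the positions are $\delta$-far, its expectation is at least $\delta\binom b2\ge\delta b^2/4$. Thus $\mathbb E\min(K,b-K)\ge\delta b/4$. This minimum never exceeds $b/2$, so it is at least $\delta b/8$ with probability at least $\delta/4$. Hence some $j$ satisfying 1) has $\Pr[K=j]\ge\delta/(4b)$. By (3), every string with $j$ ones has probability at least
$$\frac{\delta}{4b\binom bj}-2\eta\ \ge\ \frac{\delta}{8b\binom bj}.\qquad\square$$

*Proof (of Theorem 6):* Put $\alpha=h(c)-\varepsilon$. Choose an integer $D\ge2$ such that
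$$c(D+2)\ge2\quad\text{and}\quad 2^t/(32t^2)\ge2^{(1-\varepsilon)(t+2)}\ \text{ for all }t\ge D.\tag{4}$$
Let $\delta=2^{-D}$. Next choose $b\ge2$ such that
$$1+\log(8b/\delta)+1/c+2\log(b+1)\le\varepsilon\,h(\delta/8)\,b.\tag{5}$$
Finally, take $M$ from Lemma 7.

We claim that every $S$ with at least $2^{M+1}$ members has, for some integer $d\ge1$, a split of depth $d$ and cost $\min(cd,b)$ with at least $2^{\alpha d}$ parts. Let $Y$ be a maximal set of pairwise $\delta$-far positions.

*Case 1:* $|Y|<M$. For each position $x$ choose $y(x)\in Y$ with $\Pr[f(x)\ne f(y(x))]\le\delta$. A function satisfying $f(x)=f(y(x))$ for all $x$ is determined by its values on $Y$. There are at most $2^M\le|S|/2$ such functions. Every other member of $S$ extends a finite function of the form
$$\{(x,v),\ (y(x),1-v)\},\qquad x\ne y(x),$$
and each of these is extended with frequency at most $\delta$. Apply Lemma 5 with $r=2$ and put $d=t+2$. By (4), the resulting split has the claimed properties.

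*Case 2:* $|Y|\ge M$. Take the $b$ positions and the integer $j$ given by Lemma 7. Define
$$u=h(j/b),\qquad d=\lceil ub+\log(8b/\delta)\rceil,\qquad w=\min(j,\ b-j,\ \lfloor cub\rfloor).$$
Note that $h(\delta/8)\le u\le1$. Take the $w$-testable set of strings given by Lemma 2. For each of its strings, form the part consisting of the members of $S$ that display this string on the $b$ positions. By Lemma 7, the parts form a split of depth $d$. Its cost is $w\le\min(cd,b)$, and the logarithm of its number of parts is at least $b\,h(w/b)-2\log(b+1)$.

If $w=\min(j,b-j)$, then $h(w/b)=u\ge h(c)u$. Otherwise $w/b=\theta c$ for some $\theta\ge0$ with $u-1/(cb)\le\theta\le u$, and concavity gives $h(w/b)\ge\theta h(c)$. In both cases
$$b\,h(w/b)\ge h(c)\,ub-1/c .$$
So the logarithm of the number of parts is at least
$$h(c)\,d-\big(1+\log(8b/\delta)+1/c+2\log(b+1)\big).$$
Since $d\ge h(\delta/8)b$, inequality (5) shows that this is at least $\alpha d$. The claim is proved.

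Now let $n_1=\max(M+1,\lceil b/c\rceil)$ and use induction on $n$. For $n\le n_1$ a single function suffices. For $n>n_1$ take the split given by the claim. If $d>n$, choose one member of each part. The chosen set is $b$-testable, hence $cn$-testable, and it has at least $2^{\alpha n}$ members. If $d\le n$, each part has at least $2^{n-d}$ members. By induction and Lemma 4, $S$ has a subset that is testable with $cd+c(n-d)=cn$ cases and has at least
$$2^{\alpha d}\,2^{\alpha(n-d-n_1)}=2^{\alpha(n-n_1)}$$
members. □

## VI. Smaller Test Sets

The constant $n_1$ in Theorem 6 grows very quickly as $c$ decreases. When $k/n$ is small we use a different argument, which gives an explicit bound.

*Theorem 8:* Let $n$ and $k$ be positive integers with $\sqrt n\le k\le n/800$. Every set of $2^n$ functions has a $k$-testable subset with at least
$$\left(\frac{n}{20\,k\log(n/k)}\right)^{k}$$
members.

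Two lemmas prepare the proof. The first finds either many frequent patterns or a very cheap split.

*Lemma 9:* Let $\rho\ge100$ be an integer and let $|S|\ge2^{\rho+2}$. At least one of the following holds.

1) On some set of positions, at least $2^\rho$ different strings each occur with frequency at least $2^{-5\rho}$.
2) For some integer $d\ge3\rho$, the set $S$ has a split of cost 1 and depth $d$ with at least $2^{d/4}$ parts.

*Proof:* Put $R=2^\rho$, and suppose that 1) fails. A set $Q$ of positions partitions $S$ into *cells* of functions that agree on $Q$. Call a cell *heavy* if its frequency is at least $R^{-5}$, and *light* otherwise. Every $Q$ has fewer than $R$ heavy cells. Starting with $Q=\emptyset$, repeat the following step for as long as possible.

> Find a cell $V$ with $\mu(V)\ge1/(2R)$ and a position $x$ at which each of the two values is taken by more than $|V|/R$ members of $V$. Add $x$ to $Q$.

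Consider the sum of the squares of the frequencies of the cells, which is initially 1. If the smaller side of $V$ has relative size $p$, a step lowers this sum by at least
$$2p(1-p)\mu(V)^2\ge p\,\mu(V)^2>1/(4R^3).$$
So there are fewer than $4R^3$ steps. In one step, each heavy cell produces at most two light cells. Hence, at the end, the light cells have total frequency less than $4R^3\cdot2R\cdot R^{-5}<1/2$. Some heavy cell $V$ therefore has $\mu(V)\ge1/(2R)$. In particular $|V|\ge2$.

No further step is possible, so at every position the minority value in $V$ is taken by at most $|V|/R$ members. At most one member of $V$ takes the majority value everywhere. Thus Lemma 5 applies to $V$, with $r=1$ and $D=\rho$. For some $t\ge\rho$ it gives at least $2^t/(32t^2)\ge2^{3t/4}$ parts. As subsets of $S$, these parts have frequency at least $2^{-t-\rho-3}\ge2^{-3t}$. So 2) holds with $d=3t$. □

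The second lemma converts a bound for sets of one fixed size into a bound for large sets.

*Lemma 10:* Let $\rho\ge100$ and $r_0\ge1$ be integers, and let $1\le\Lambda\le2^{\rho/4}$. Suppose that every set of $2^\rho$ binary strings of equal length has, for some integer $r$ with $1\le r\le r_0$, an $r$-testable subset with at least $\Lambda^r$ members. Then, for every integer $k\ge0$, every finite set of at least $2^{5\rho k}$ functions has a $k$-testable subset with at least $\Lambda^{k-r_0+1}$ members.

*Proof:* Use induction on $k$. If $k<r_0$, one function suffices. Otherwise apply Lemma 9.

In case 1), apply the hypothesis to $2^\rho$ of the frequent strings. This gives a split of some cost $r\le r_0$ and depth $5\rho$, with at least $\Lambda^r$ parts. Every part has at least $2^{5\rho(k-r)}$ members. Induction and Lemma 4 finish this case.

In case 2), put $r=\lceil d/(5\rho)\rceil$. Since $d\ge3\rho$, we have $1\le r\le d/\rho$. So the split has at least $2^{d/4}\ge\Lambda^r$ parts, and its cost is $1\le r$. If $r\le k$, every part has at least $2^{5\rho(k-r)}$ members, and we conclude as before. If $r>k$, one member from each part gives a $1$-testable set with at least $\Lambda^k$ members. □

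*Proof (of Theorem 8):* Put $\lambda=n/k$, so that $800\le \lambda\le k$. Let $\ell$ be the largest integer with $5\ell2^\ell\le \lambda$. Then $\ell\ge5$. Put $L=2^\ell$ and $\rho=\ell L$.

We verify the hypothesis of Lemma 10 for $\Lambda=r_0=L$. The argument is the one that bounds teaching dimension by the star number [10]. Take a set of $2^\rho=L^L$ strings. If it is $L$-testable, use $r=L$. Otherwise some member $z$ has a test $\sigma$ that is minimal under inclusion and has more than $L$ cases. For each position $x$ of $\sigma$, minimality gives a member $z_x$ that disagrees with $\sigma$ at $x$ and nowhere else. Position $x$ distinguishes $z_x$ from every other $z_y$. So these strings form a $1$-testable set, and we use $r=1$.

Since $5\rho k\le n$, Lemma 10 gives a $k$-testable subset with at least $L^{k-L}$ members. Now $L^L=2^\rho\le2^{\lambda/5}\le2^k$, so $L^{k-L}\ge(L/2)^k$. By the maximality of $\ell$ we have $10(\ell+1)L>\lambda$. Also $\ell+1\le\log \lambda$. Hence $L/2>\lambda/(20\log \lambda)$. □

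*Proof (of Theorem 3):* Choose $K\ge800$ such that $\lambda/(20\log \lambda)\ge(e\lambda)^{1-\varepsilon}$ for all $\lambda\ge K$. For $k\le n/K$, the result follows from Theorem 8 and the bound $B(n,k)\le(en/k)^k$.

For $k>n/K$, put $\gamma=\min(k/n,1/2)$, so that $\log B(n,k)\le h(\gamma)n$. Fix a finite set $C\subseteq[1/K,1/2]$ such that every $\gamma$ in this interval has a $c\in C$ with $c\le\gamma$ and $h(c)\ge(1-\varepsilon/3)h(\gamma)$. Apply Theorem 6 to this $c$, with error $\varepsilon h(c)/3$. We obtain a $k$-testable subset whose size has logarithm at least
$$(1-\varepsilon/3)^2\,h(\gamma)\,(n-n_1).$$
Only finitely many values of $n_1$ occur. So for $n$ large in terms of $\varepsilon$ alone, this is at least $(1-\varepsilon)h(\gamma)n$.

Finally we check the running time. The set $J$ in Lemma 5 is found by the method of conditional expectations applied to (1). The set $Y$, the set $Q$, and the minimal tests above are found greedily. Lemmas 2 and 7 require a search among a number of candidates that depends only on $\varepsilon$. The recursion has at most $n$ levels, and the sets treated at any one level are disjoint. □

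Below $\sqrt n$ we obtain the same law with a smaller exponent. We use the following theorem of Anstee and Lu [1]. There is a constant $C_0$ such that every $0/1$ matrix with at least $2^{C_0\ell^2}$ distinct columns contains, up to permutations of rows and columns, one of three $\ell\times\ell$ matrices: the identity, its complement, or the matrix whose $(i,j)$ entry is 1 exactly when $i\le j$.

*Theorem 11:* For all sufficiently large $n$ and all integers $k$ with $2\le k\le n$, every set of $2^n$ functions has a $k$-testable subset with at least $B(n,k)^{1/9}$ members.

*Proof:* By Theorem 3 we may assume that $k<\sqrt n$. Let $\rho=\lfloor n/(5k)\rfloor$ and $\ell=\lfloor\sqrt{\rho/C_0}\rfloor$. The columns of each of the three matrices form a $2$-testable set. So for large $n$, Lemma 10 applies with $r_0=2$ and $\Lambda=\sqrt\ell$. The logarithm of the size of the resulting set is at least
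$$\frac{k-1}{2}\log\ell\ \ge\ \Big(\frac18-o(1)\Big)\,k\log\frac{en}{k}.$$
The error term is uniform in $k$, because $n/k>\sqrt n$. □

The restriction $k\ge2$ is necessary. Let $f_i(x)$ be 0 for $x\le i$ and 1 otherwise. No single case separates the middle one of three such functions from both of the others.

## VII. Testing and R.E. Sets

Discarding functions may be unacceptable. Repeated pruning instead divides the whole set into testable pieces.

*Theorem 12:* Let $0<c\le1/2$ and $\varepsilon>0$. For all sufficiently large $n$, every set of $2^n$ functions can be partitioned into at most $2^{(1-h(c)+\varepsilon)n}$ sets, each of which is $cn$-testable. The set $\{0,1\}^n$ requires at least $2^{(1-h(c))n}$ such sets.

*Proof:* We may assume that $\varepsilon<h(c)$. Put $\alpha=h(c)-\varepsilon/2$, and take $n_1$ from Theorem 6 with error $\varepsilon/2$. Let $U$ be a nonempty subset of the given set, and let $n'=\lfloor\log|U|\rfloor$. By Theorem 6, $U$ has a $cn$-testable subset whose relative size is at least
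$$2^{\alpha(n'-n_1)-n'-1}\ \ge\ \theta,\qquad\text{where }\theta=2^{-(1-\alpha)n-n_1-1}.$$
Remove such subsets one after another. After $\lceil n/\theta\rceil$ removals at most $2^ne^{-n}<1$ functions remain. This proves the upper bound. The lower bound follows from Theorem 1. □

Cherniavsky and Smith [4, Theorems 6 and 8] made recursive functions testable by changing them at one argument. The value at 0 becomes an entire program for the changed function. Theorem 12 shows how much shorter this label can be when more test cases are allowed.

*Theorem 13:* Let $c\in(0,1/2]$ be rational. Let $f_1,f_2,\ldots$ be an effective list of recursive functions, any two of which differ at a positive argument. Given labels $a_1,a_2,\ldots\in N$, define
$$g_i(x)=\begin{cases}a_i,&\text{if }x=0;\\ f_i(x),&\text{otherwise.}\end{cases}$$

1) There are labels, computable from $i$ and of length at most $(1-h(c)+o(1))\log i$ bits, for which the r.e. set $\{g_1,g_2,\ldots\}$ has an adequate semicanonical agent that outputs at most $c\log i+1$ cases on every program for $g_i$.
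2) For some such list, every choice of labels that permits tests of this size has length at least $(1-h(c)-o(1))\log i$ for infinitely many $i$. This holds even if the labels and tests are not computable.

*Proof:* For 1), let block $n$ consist of the $f_i$ with $2^n\le i<2^{n+1}$. Search for a finite set $X_n$ of positive arguments that separates the block. By exhaustive search, partition the restrictions to $X_n$ into the least possible number $p_n$ of $cn$-testable pieces, and record a test $\sigma_i$ for each member. By Theorem 12, $\log p_n\le(1-h(c)+o(1))n$. Number all the pieces consecutively, block by block, and let $a_i$ be the number of the piece containing $f_i$. Then $a_i\le p_0+\cdots+p_n$ for $f_i$ in block $n$, which gives the bound on its length. The agent is defined as follows.

> On input $e$, compute $\varphi_e(0)$. Find the piece with this number, and the block $n$ to which it belongs. Compute $\varphi_e$ on $X_n$. If the values are those of a member $f_i$ of the piece, output $\{(0,a_i)\}\cup\sigma_i$ and halt.

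If $\varphi_e=g_i$, the agent halts. The first pair excludes all other pieces, and $\sigma_i$ excludes the other members of the same piece. The output has at most $cn+1\le c\log i+1$ cases.

For 2), let $f_i(0)=0$, and for $x\ge1$ let $f_i(x)$ be the $x$th least significant binary digit of $i$. The members of block $n$ display all $2^n$ strings on the arguments $1,\ldots,n$, and they agree on all larger arguments. The members with a common label therefore give a $(cn+2)$-testable subset of $\{0,1\}^n$. By Theorem 1, the block uses at least
$$2^n/B(n,cn+2)\ge2^{(1-h(c)-o(1))n}$$
different labels. Its largest label has the stated length. □

At $c=1/2$, labels of $o(\log i)$ bits suffice, together with about $\frac12\log i$ test cases.

## VIII. Conclusions

When the complexity of a testing agent is measured by the size of its output, the tradeoff conjectured in [4] has a simple worst case form. With $k\ge\sqrt n$ test cases, the number of functions that can be retained from an arbitrary set of $2^n$ is $B(n,k)^{1-o(1)}$. Allowing more arguments or more values produces no substantially harder example than $\{0,1\}^n$. For each fixed accuracy in the exponent, the pruning can be done in polynomial time from a table of the functions.

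Three matters are left unsettled. For $2\le k<\sqrt n$ we have determined the exponent only up to a constant factor. Our proof for linear budgets uses Ramsey's theorem, so its error term decreases extremely slowly, and the algorithm is not practical. It would be interesting to know the true size of this term. Finally, we have not studied the time needed by an agent that receives only the text of a program, which is another natural reading of the conjecture.
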